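# The cost of over-relaxation in hard thresholding pursuit: sharp iteration counts

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm AOR-HBHTP adds an over-relaxation term of weight $\beta$ and a heavy-ball term of weight $\gamma$ to Hard Thresholding Pursuit (HTP). We determine what these terms cost in iterations when an $s$-sparse signal is recovered from exact measurements, starting from zero, with parameters outside two exceptional planes. For almost every $m\times N$ matrix with $N\ge4s\ge8$ that satisfies an explicit restricted isometry condition, the worst-case count is exactly $2s-1$ if $\beta>0$, $2s-2$ if $\beta=0<\gamma$, and $s$ without momentum. For a Gaussian matrix and a fixed exponentially decaying signal, the two terms behave differently. Suppose that $N\ge s^{C_0}$ and $C_0s\ln N\le m\le s^\kappa$, with $C_0$ a large constant and $\kappa<2$. With high probability, HTP and its heavy-ball version both need $(1+o(1))\Lambda$ iterations, for an explicit $\Lambda$ of order $s/\ln s$, whereas every fixed $\beta>0$ needs $(2+o(1))\Lambda$. For step size $\alpha$ and $-1<\gamma-\beta<\alpha$, scaling the momentum by a ratio of residual norms removes the factor two in both settings, under a slightly stronger restricted isometry condition.

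**Keywords:** compressive sensing; hard thresholding pursuit; over-relaxation; heavy-ball method; number of iterations

**Mathematics Subject Classification:** 90C26, 94A12, 68Q25

## 1. Introduction

In compressive sensing, an $s$-sparse vector $x\in\mathbb R^N$ is to be found from
$$y=Ax, \tag{1.1}$$
where $A\in\mathbb R^{m\times N}$ has far fewer rows than columns. Hard Thresholding Pursuit (HTP [1]) selects the $s$ largest entries of a gradient step and then solves a least-squares problem on the selected indices. Sun et al. [2] added heavy-ball momentum to the gradient step, which gives HBHTP. Diao, Sun, Tang and Zhou [3] further added the over-relaxation term of Wei and Chen [4], which gives AOR-HBHTP.

Each iteration requires a least-squares solve, so the number of iterations is a basic measure of cost. Under the restricted isometry property (RIP), the bounds in [1, 2] depend on the smallest nonzero entry of the signal. Bounds proportional to $s$ are known for Subspace Pursuit and CoSaMP [5, 6] and for HTP [7]. The recent analyses [8, 9] of HTP and its variants also rest on geometric contraction under the RIP. For AOR-HBHTP, the best signal-independent result we know is [3, Theorem 4.1], which gives at most $c_0s$ iterations for an integer $c_0>2$. All of these are upper bounds, so they cannot tell whether momentum saves or costs iterations.

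This suggests a question: is the barrier $c_0>2$ real, and if so, which momentum term is responsible? We give the following answers. They concern exact measurements, zero initialization, and the admissible parameters defined in Section 2.

i) **Worst case.** Under an explicit RIP condition, AOR-HBHTP needs at most $2s-1$ iterations (Theorem 4.1). If $\beta>0$ and $N\ge4s$, this number is attained for almost every such matrix (Theorem 4.2). Heavy-ball momentum alone gives exactly $2s-2$ for $s\ge2$.

ii) **Gaussian measurements.** For exponentially decaying signals, in the regime (5.1), we find the number of iterations up to a factor $1+o(1)$ (Theorem 5.1). To leading order, heavy-ball momentum costs nothing, while any fixed amount of over-relaxation doubles the count.

iii) **A remedy.** A damped version of the algorithm keeps both momentum terms and avoids the factor two in these two settings.

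**Table 1.** Iteration counts under the hypotheses of Theorems 4.1, 4.2 and 5.1. Here $\Lambda$ is defined in (5.3).

| Algorithm | Worst case | Gaussian matrix, exponential decay |
|---|---|---|
| HTP ($\beta=\gamma=0$) | $s$ | $(1+o(1))\Lambda$ |
| HBHTP ($\beta=0<\gamma$) | $2s-2$ | $(1+o(1))\Lambda$ |
| AOR-HBHTP ($\beta>0$) | $2s-1$ | $(2+o(1))\Lambda$ |
| Damped AOR-HBHTP | at most $s$ | $(1+o(1))\Lambda$ |

The mechanism is as follows. One projection can reduce the error by a large factor, but at the next iteration the momentum terms still carry the old error. The old gradient is dense, so it fills every free place in the support with a wrong index. The old iterate has only $s$ nonzero entries, and in the Gaussian setting enough of them are small to leave room for new correct indices.

Several tools are borrowed. The support comparison in Theorem 3.1 follows [1]. Lemma 4.1 is related to a lemma of Goemans on geometrically decreasing subset sums; see [10]. Comparing a run with a run on fewer columns goes back at least to [11], and conditioning a Gaussian matrix on linear observations is familiar from [12]. The damping factor is modelled on the Fletcher–Reeves coefficient [13].

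We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. The columns of $A$ are $a_i$, and $A_J$ is the submatrix with columns in $J$. The restriction of $x$ to $J$ is $x_J$, padded with zeros when needed. The moduli of the entries of $x$ are $x_1^*\ge x_2^*\ge\cdots$, and $\sigma_k^2=\sum_{j>k}(x_j^*)^2$. Section 2 states the algorithms and Section 3 proves a contraction estimate. Sections 4 and 5 treat the worst case and Gaussian measurements. Section 6 concludes.

## 2. Algorithms

We shift the indexing of [3] so that $x^n$ is the output of the $n$th iteration. The set $\mathcal L_s(u)$ contains the indices of the $s$ entries of $u$ of largest modulus, with ties broken by a fixed order.

**Algorithm 1 (AOR-HBHTP).** Input: $A$, $y$, $s$, and parameters $\alpha>0$, $\beta,\gamma\ge0$.

(1) Initialization: $x^{-1}=x^0=0$ and $S^{-1}=S^0=\emptyset$.

(2) Iteration: with $r^n=y-Ax^n$, $g^n=A^Tr^n$ and $\omega_n=1$, set
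$$
\begin{aligned}
u^{n+1}&=x^n+\alpha g^n+\omega_n\big[\beta(g^n-g^{n-1})+\gamma(x^n-x^{n-1})\big],\\
S^{n+1}&=\mathcal L_s(u^{n+1}),\\
x^{n+1}&=\arg\min\{\|y-Az\|:\operatorname{supp}(z)\subseteq S^{n+1}\}.
\end{aligned}
$$

**Algorithm 2 (Damped AOR-HBHTP).** Run Algorithm 1 with $\omega_n=\min\{1,\|r^n\|/\|r^{n-1}\|\}$, taking $\omega_n=0$ if $r^{n-1}=0$.

The two updates agree whenever the residual has failed to decrease. We call $|u_i^{n+1}|$ the *score* of index $i$, and we let $T(x)$ be the first $n$ with $x^n=x$. Put
$$w=\min\{1,\alpha,|1+\gamma-\beta|,|\alpha+\beta-\gamma|\},\qquad P=\max\{1+\gamma,\alpha+\beta\},\qquad Q=\max\{\beta,\gamma\}.$$
The parameters are *admissible* for Algorithm 1 if $w>0$, which excludes two planes. They are admissible for Algorithm 2 if $-1<\gamma-\beta<\alpha$. We assume admissibility throughout.

## 3. Convergence analysis

**Definition 3.1.** The restricted isometry constant $\delta=\delta_{3s}$ is the least number such that $(1-\delta)\|z\|^2\le\|Az\|^2\le(1+\delta)\|z\|^2$ for all $3s$-sparse $z$.

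We assume $\delta<1$ and use the standard consequence [1]
$$\|((A^TA-I)z)_J\|\le\delta\|z\|\qquad\text{if }|J\cup\operatorname{supp}(z)|\le3s. \tag{3.1}$$
Fix $S\supseteq\operatorname{supp}(x)$ with $|S|=s$, and define
$$M_n=S\setminus S^n,\quad \mu_n=\|x_{M_n}\|,\quad e^n=x-x^n,\quad E_n=\|e^n\|,\quad v^n=(A^TA-I)e^n.$$
Note that $x^n+g^n=x+v^n$.

**Lemma 3.1.** *The following statements hold.*

*(i) $\|e^n-x_{M_n}\|\le\delta E_n$ and $\mu_n\le E_n\le\mu_n/\sqrt{1-\delta^2}$.*

*(ii) $u_i^{n+1}=w_ix_i+\nu_i$, where $w\le|w_i|\le P+Q$ and $\nu_i=\phi_iv_i^n-\psi_iv_i^{n-1}$. Here $0\le\phi_i\le P$, and $\psi_i$ equals $\omega_n\gamma$ on $S^{n-1}$ and $\omega_n\beta$ elsewhere.*

*(iii) For Algorithm 2, $\omega_nE_{n-1}\le(1+\delta)\mu_n/\sqrt{1-\delta^2}$.*

*Proof.* The vector $g^n$ vanishes on $S^n$, and $x^n$ vanishes off $S^n$. Hence $e^n$ equals $-v^n$ on $S^n$ and $x_{M_n}$ off $S^n$. Now (i) follows from (3.1).

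The same observation gives
$$u_i^{n+1}=\phi_i(x_i+v_i^n)-\psi_i(x_i+v_i^{n-1}),$$
where $\phi_i=1+\omega_n\gamma$ on $S^n$ and $\phi_i=\alpha+\omega_n\beta$ elsewhere. Thus $w_i=\phi_i-\psi_i$ is one of
$$1,\qquad \alpha,\qquad 1+\omega_n(\gamma-\beta),\qquad \alpha-\omega_n(\gamma-\beta).$$
By admissibility each has modulus at least $w$, which proves (ii).

For (iii), use $\|r^n\|\le\|Ax_{M_n}\|\le\sqrt{1+\delta}\,\mu_n$ and $\|r^{n-1}\|\ge\sqrt{1-\delta}\,E_{n-1}$. □

**Theorem 3.1.** *For Algorithm 1, suppose that*
$$2\delta(P+Q)\le w\sqrt{1-\delta^2}. \tag{3.2}$$
*Then $\mu_{n+1}^2\le\frac12\max\{\mu_n^2,\mu_{n-1}^2\}$. The term $\mu_{n-1}^2$ may be omitted if $\beta=\gamma=0$, or if $\beta=0$ and $n=1$. For Algorithm 2, suppose that*
$$2\delta\big(P+(1+\delta)Q\big)\le w\sqrt{1-\delta^2}. \tag{3.3}$$
*Then $\mu_{n+1}^2\le\frac12\mu_n^2$.*

*Proof.* The sets $M=M_{n+1}$ and $F=S^{n+1}\setminus S$ have the same size. The selection rule therefore gives $\|u^{n+1}_M\|\le\|u^{n+1}_F\|=\|\nu_F\|$. By Lemma 3.1(ii) and (3.1),
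$$w\mu_{n+1}\le\|\nu_M\|+\|\nu_F\|\le\sqrt2\,\delta\,(PE_n+Q\omega_nE_{n-1}).$$
Apply parts (i) and (iii) of the lemma. In the two special cases every $\psi_i$ is zero, so the last term is absent. □

## 4. Number of iterations

We first convert contraction into progress along the sorted entries.

**Lemma 4.1.** *If $k<s$ and $\|x_M\|^2\le\frac12\sigma_k^2$, then $\|x_M\|\le\sigma_{k+1}$.*

*Proof.* If $\|x_M\|<x^*_{k+1}$, then $M$ avoids the $k+1$ largest entries, and the claim follows. Otherwise $\sigma_{k+1}^2=\sigma_k^2-(x^*_{k+1})^2\ge2\|x_M\|^2-\|x_M\|^2$. □

**Theorem 4.1.** *Let $s\ge2$ and let $x$ be $s$-sparse. Under (3.2), Algorithm 1 satisfies*
$$T(x)\le\begin{cases}2s-1,&\beta>0,\\ 2s-2,&\beta=0<\gamma,\\ s,&\beta=\gamma=0.\end{cases} \tag{4.1}$$
*Under (3.3), Algorithm 2 satisfies $T(x)\le s$.*

*Proof.* By Theorem 3.1 and Lemma 4.1, for $k<s$,
$$\mu_{n-1},\mu_n\le\sigma_k\quad\Longrightarrow\quad\mu_{n+1},\mu_{n+2}\le\sigma_{k+1}. \tag{4.2}$$
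Since $\mu_{-1}=\mu_0=\sigma_0$, we get $\mu_{2s-1}\le\sigma_s=0$. If $\beta=0$, then $\mu_1\le\sigma_1$ and $\mu_2,\mu_3\le\sigma_2$, so (4.2) gives $\mu_{2s-2}=0$. For HTP and Algorithm 2, induction gives $\mu_n\le\sigma_n$. Finally, $\mu_n=0$ implies $x^n=x$. □

**Remark 4.1.** The hypotheses of [3, Theorem 4.1] imply (3.2) for every $c_0$. Indeed, put $t=|1-\alpha-\beta+\gamma|+|\beta-\gamma|$. By (4.10) and (4.12) in [3], those hypotheses give $\delta<1/3$ and $t+(\alpha+2\beta)\delta<\sqrt{(1-\delta^2)/8}$. Since $w\ge1-t$ and $P+Q\le\alpha+2\beta+t$,
$$2\delta(P+Q)+t\sqrt{1-\delta^2}\le2\big(t+(\alpha+2\beta)\delta\big)<\sqrt{1-\delta^2},$$
which yields (3.2). The choice $(\alpha,\beta,\gamma)=(2.4,0.3,0.9)$ in the experiments of [3] lies outside the convergence theory given there. It satisfies (3.2) when $\delta\le0.137$.

For the lower bound we must exclude ties. Fix a set $\Omega$ with $|\Omega|\le s$, and sets $U,U'$ that are empty or have size $s$. For $z$ supported on $\Omega$ and $y=Az$, let $\xi,\xi'$ be the least-squares solutions on $U,U'$, with residuals $r,r'$. Put
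$$d=(\alpha+\beta)r-\beta r',\qquad u=(1+\gamma)\xi-\gamma\xi'+A^Td.$$
This is the vector that Algorithm 1 thresholds when its last two supports are $U$ and $U'$.

**Lemma 4.2.** *Let $m\ge s$. For Lebesgue-almost every $(A,z)$:*

*(i) the nonzero entries of $u$ have distinct moduli;*

*(ii) if $d\ne0$, then $u_l\ne0$ for all $l\notin U\cup U'\cup\Omega$;*

*(iii) if $\gamma>0$ and $r'\ne0$, then $(1+\gamma)z_i-\gamma\xi'_i\ne0$ for all $i\in U'$.*

*Proof.* Replace $(a_l,z_l)$ by $(ta_l,z_l/t)$, with $t>0$. This preserves $y,r,r'$ and every $u_i$ with $i\ne l$. It turns $u_l$ into a function of the form $b/t+b't$, which has a given nonzero modulus for only finitely many $t$. Fubini's theorem gives (i).

In (ii), $u_l=\langle a_l,d\rangle$, and $d$ does not depend on $a_l$.

In (iii), let $i\notin\Omega$. Then $\xi_i'=0$ only if $a_i$ is orthogonal to the residual of $y$ on $U'\setminus\{i\}$. That residual is nonzero and does not depend on $a_i$. If instead $i\in\Omega$, then $\xi_i'-z_i$ does not depend on $z_i$, so the expression vanishes for just one value of $z_i$. □

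**Theorem 4.2.** *Let $s\ge2$ and $N\ge4s$. For almost every $A$ satisfying (3.2), the maximum of $T(x)$ over all $s$-sparse $x$ for Algorithm 1 equals the right-hand side of (4.1).*

*Proof.* Call $z$ *regular* if Lemma 4.2 holds for $\Omega=\operatorname{supp}(z)$ and all $U,U'$. For almost every $A$, almost every vector on each support is regular. Fix such an $A$. We start from a regular vector with one nonzero entry, for which $T\ge1$, and add entries one at a time.

Let $z$ be regular with support $\Omega$, where $1\le|\Omega|<s$, and let $n=T(z)$. Call an iteration *strict* if its $s$th largest score exceeds the next one. By Lemma 4.2(i), an iteration is strict as soon as it has $s$ nonzero scores.

Iterations $1,\dots,n$ are strict. Indeed, both residuals $r,r'$ used there are nonzero. If $d=0$, then $r=cr'$ with $0<c<1$. The identities $\langle r,y\rangle=\|r\|^2$ and $\langle r',y\rangle=\|r'\|^2$ would then give $c=c^2$, which is impossible. So $d\ne0$, and Lemma 4.2(ii) supplies at least $N-3s\ge s$ nonzero scores.

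Iteration $n+1$ is also strict in two cases.

- If $\beta>0$, then $d=-\beta r^{n-1}\ne0$, and Lemma 4.2(ii) applies again.
- If $\beta=0<\gamma$ and $n\ge2$, then $u^{n+1}=(1+\gamma)z-\gamma x^{n-1}$. This vector is nonzero on all of $S^{n-1}$ by Lemma 4.2(iii).

In these two cases, choose $i\notin S^n\cup S^{n+1}$. For fixed supports, the scores are continuous in the signal. Hence every $z'$ sufficiently close to $z$ produces the same $S^1,\dots,S^{n+1}$. Take such a $z'$ that is regular and has support $\Omega\cup\{i\}$. The sets $S^1,\dots,S^{n-1}$ do not contain $\Omega$, and $S^n,S^{n+1}$ do not contain $i$. Thus $T(z')\ge n+2$.

In the remaining cases, the same argument with $i\notin S^n$ gives $T(z')\ge n+1$. After $s-1$ additions we reach the values in (4.1). □

## 5. Gaussian measurements

The signals constructed above may decay very fast. We now consider a fixed rate of decay.

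**Definition 5.1.** Let $L\ge2$ be an integer. A vector with exactly $s$ nonzero entries is *$L$-geometric* if $x^*_{j+1}\ge x^*_j/L$ for $j<s$, and $x^*_{j+L}\le x^*_j/2$ for $j\le s-L$.

This includes $x_j^*\asymp\rho^j$ for any fixed $\rho\in(0,1)$. Three consequences will be used repeatedly. The entries of modulus at most $t$ have total norm at most $2\sqrt L\,t$. In particular, $x^*_{k+1}\le\sigma_k\le2\sqrt L\,x^*_{k+1}$. Also, only $O(\ln(2/\varepsilon))$ entries have modulus in $[\varepsilon t,t]$, for $0<\varepsilon\le1$.

Fix $L$, $\kappa<2$ and the parameters. Let $x$ be a fixed $L$-geometric vector, and let $A$ have independent $\mathcal N(0,1/m)$ entries. Assume
$$N\ge s^{C_0},\qquad C_0s\ln N\le m\le s^\kappa, \tag{5.1}$$
where $C_0$ is a sufficiently large constant. All asymptotics refer to $s\to\infty$. Put
$$\theta=\sqrt{\ln N/m},\qquad q_0=\lceil s/\ln^2s\rceil.$$
For large $s$, (5.1) gives
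$$s^{-\kappa/2}\le\theta\le s^{-1/2},\qquad \ln N\le q_0,\qquad q_0\theta\ge s^{1-\kappa/2}/\ln^2s.$$

The letters $C,c$ without subscripts denote absolute positive constants. Constants in $O(\cdot)$ may depend on all fixed quantities. With probability $1-o(1)$ we have $\delta\le C\sqrt{s\ln N/m}\le C/\sqrt{C_0}$ [14, Chapter 9], and we intersect every event below with this one.

Relabel so that $S=[s]$ and $|x_j|=x_j^*$. Indices $l>s$ are called *null*. Let $k_n$ be the largest index of $[s]$ in $S^1\cup\dots\cup S^n$, or $0$ if there is none. Then $E_n\ge\sigma_{k_n}$. Let $\tau_n$ be the $s$th largest score in $u^{n+1}$, and put
$$d^n=(\alpha+\omega_n\beta)r^n-\omega_n\beta r^{n-1}.$$

Deleting columns from $A$, while keeping $y$, does not change a run until one of them is selected. We call the run with columns $k+1,\dots,s$ deleted the *$k$-run*. It is measurable with respect to the $\sigma$-field $\mathcal G_k$ generated by the remaining columns and $Y_k=\sum_{j>k}x_ja_j$. It agrees with the actual run through time $n$ if $k_n\le k$.

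**Lemma 5.1.** *With probability $1-o(1)$, the following hold for all $0\le n<2s$.*

*(i) If $k_n<j\le s$, then $|v_j^n|\le\delta|x_j|E_n/\sigma_{k_n}+\sqrt{10\ln s/m}\,\|r^n\|$.*

*(ii) $\tau_n\ge\frac12\theta\|d^n\|$.*

*(iii) If $|M_n|\le q\le s$ and $J$ is a set of at most $q$ null indices, then $\|v^n_J\|\le C\theta\sqrt q\,E_n$.*

*Proof.* (i) For $k<j\le s$, the vector $\tilde a_j=a_j-x_jY_k/\sigma_k^2$ is independent of $\mathcal G_k$. It is centred Gaussian with covariance at most $I/m$. Apply the Gaussian tail bound to its inner product with the $n$th residual of the $k$-run. A union bound over the $O(s^3)$ triples $(n,k,j)$ then gives, for $k=k_n$,
$$|\langle\tilde a_j,r^n\rangle|\le\sqrt{10\ln s/m}\,\|r^n\|.$$
Moreover, $\langle Y_k,r^n\rangle=\sigma_k^2+\sum_{i>k}x_iv_i^n$, and the sum has modulus at most $\delta\sigma_kE_n$ by (3.1). Since $v_j^n=\langle a_j,r^n\rangle-x_j$, part (i) follows.

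(ii) Choose $3s^2$ disjoint groups of at least $\sqrt N$ null indices each. In the run with one group deleted, the vector $d^n$ is independent of the columns of that group. Each such column satisfies $|\langle a_l,d^n\rangle|\ge\frac12\theta\|d^n\|$ with probability at least $N^{-1/4}$, independently given $d^n$. So the group contains such a column except with probability $\exp(-N^{1/4})$. Take a union bound over groups and times.

By time $n$, the actual run has selected from at most $2s^2$ groups. For every other group, the two run agree. This gives at least $s$ indices $l$ with $|u_l^{n+1}|=|\langle a_l,d^n\rangle|\ge\frac12\theta\|d^n\|$.

(iii) For $M\subseteq[s]$, let $\Pi_M$ project onto the orthogonal complement of the range of $A_{[s]\setminus M}$. The vector $\Pi_MAx_M$ is independent of the null columns. For each $q$, there are at most $N^{4q}$ pairs $(M,J')$ with $|M|\le q$ and $J'$ a set of at most $2q$ null indices. The chi-square tail bound therefore gives, simultaneously for all of them,
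$$\|A_{J'}^T\Pi_MAx_M\|\le C\theta\sqrt q\,\|x_M\|.$$
Take $M=M_n$, $F=S^n\setminus[s]$ and $J'=J\cup F$. Then
$$A_F^T\Pi_MA_Fx_F^n=A_F^T\Pi_MAx_M,\qquad r^n=\Pi_M(Ax_M-A_Fx^n_F).$$
The matrix $A_F^T\Pi_MA_F$ is a Schur complement of $A_{S^n}^TA_{S^n}$, so its eigenvalues are at least $1-\delta$. Hence $\|x_F^n\|\le C\theta\sqrt q\,E_n$, and the same bound follows for $\|A_J^Tr^n\|$. Finally, $v^n=x^n+g^n$ on null indices. □

The next lemma is what separates the two momentum terms. It shows that many wrong indices receive very small coefficients, so the heavy-ball term does not bring them back.

**Lemma 5.2.** *Consider Algorithm 1 with $\beta=0$. Fix $\Gamma\ge1$ and an integer $K'$, and let $C_0$ be large in terms of $\Gamma$. With probability $1-o(1)$, the following holds for every $1\le n<2s$. Put $k=k_{n-1}$ and suppose that*
$$k_n\le s-q_0,\qquad [k+1]\cup[k_n-K']\subseteq S^n,\qquad \mu_n\le\Gamma\theta|x_{k+1}|. \tag{5.2}$$
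*Then:*

*(i) $|v_l^n|\le C\theta\mu_n$ for every null $l$;*

*(ii) at least $cq_0\theta$ null indices $l\in S^n$ satisfy $|x_l^n|\le\theta^2\mu_n$.*

*Statement (i) also holds for $n=0$.*

*Proof.* For $n=0$, the null columns are independent of $y$, and a union bound suffices.

For $n\ge1$, there are only $O(s^3)$ possible triples $(n,k,M_n)$ under (5.2). Fix one, and write $M$ for its third entry. Put
$$\mu=\|x_M\|,\qquad \lambda=\mu/|x_{k+1}|\le\Gamma\theta,\qquad \pi=\lambda^2/(1+\lambda^2),$$
$$X=x_{k+1}a_{k+1},\qquad Y=Ax_M,\qquad Z=X+Y,\qquad \zeta=Y-\pi Z.$$
Let $\mathcal H$ be generated by $Z$ and the columns outside $M\cup\{k+1\}$. Then $\mathcal G_k\subseteq\mathcal H$. Also, $\zeta$ is independent of $\mathcal H$ and has law $\mathcal N(0,(1-\pi)\mu^2I/m)$.

Let $F$ consist of the $|M|$ null indices with the largest scores in iteration $n$ of the $k$-run. Set
$$V=F\cup\big([s]\setminus(M\cup\{k+1\})\big).$$
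This set is $\mathcal H$-measurable. If the fixed triple occurs, then $S^n=V\cup\{k+1\}$.

Let $B=A_V^\dagger$ and $\Pi=I-A_VB$. Define
$$h=1+\frac{\langle\Pi X,\Pi Y\rangle}{\|\Pi X\|^2},\qquad b=1-h(1-\pi).$$
Least squares on $V\cup\{k+1\}$ gives the coefficient $hx_{k+1}$ at index $k+1$. Since $(1-h)X+Y=bZ+h\zeta$, it also gives
$$r^n=\Pi(bZ+h\zeta),\qquad x_F^n=\big(B(bZ+h\zeta)\big)_F.$$

Except with probability $O(N^{-3})$, we have $|\langle f,\zeta\rangle|\le3\theta\mu\|f\|$ whenever $f$ is $\Pi Z$, a vector $\Pi a_l$ with $l$ null, or a row of $B$. The RIP gives
$$\|Z\|\le C|x_{k+1}|,\qquad\|\zeta\|\le C\mu,\qquad\|\Pi X\|^2\ge x_{k+1}^2/2.$$
Using
$$\langle\Pi X,\Pi Y\rangle=\pi(1-\pi)\|\Pi Z\|^2+(1-2\pi)\langle\Pi Z,\zeta\rangle-\|\Pi\zeta\|^2,$$
we obtain $|h-1|+|b|\le C\lambda(\lambda+\theta)$.

The vector $Z$ is a combination of columns outside $V$. By (3.1), both $\|BZ\|$ and $|\langle a_l,\Pi Z\rangle|$, for null $l$, are at most $C\delta|x_{k+1}|$. After multiplication by $|b|$, they are at most $C\delta(\Gamma+1)\theta\mu\le\theta\mu$. This proves (i).

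For (ii), condition also on $\Pi\zeta$. This determines $h$ and $b$, while $B\zeta$ remains Gaussian and independent of $\Pi\zeta$. Thus
$$\xi=\sqrt m\,\mu^{-1}\big(B(bZ+h\zeta)\big)_F$$
is a Gaussian vector of dimension $q=|M|\ge q_0$. By the bounds above, we need only consider conditioning values for which two properties hold. Its mean has norm at most $\theta\sqrt m=\sqrt{\ln N}\le\sqrt q$, and its covariance $h^2(1-\pi)\big((A_V^TA_V)^{-1}\big)_{FF}$ lies between $I/4$ and $4I$.

In distribution, $\xi=\frac12\xi'+\xi''$, where $\xi'$ is standard Gaussian and independent of $\xi''$. Except with probability $e^{-q/2}$, we have $\|\xi''\|\le5\sqrt q$. Then at least half of the entries of $\xi''$ have modulus at most $8$. Given $\xi''$, each of these coordinates satisfies $|\xi_l|\le\theta$ with probability at least $c\theta$, independently. By Chernoff's bound, at least $cq\theta$ of them do so, except with probability $e^{-cq\theta}$.

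Since $\theta/\sqrt m\le\theta^2$, this proves (ii). The failure probabilities sum to $o(1)$ over all triples. □

**Theorem 5.1.** *Fix admissible parameters, $L\ge2$ and $\kappa<2$. There is a constant $C_0$ with the following property. Let $x$ be a fixed $L$-geometric vector, let $A$ be Gaussian as above, and assume (5.1). Put*
$$\Lambda=\frac{\ln(x_1^*/x_s^*)}{\ln(1/\theta)}\asymp\frac{s}{\ln s}. \tag{5.3}$$
*Then, with probability $1-o(1)$,*
$$T(x)=p\Lambda+O(s/\ln^2s),$$
*where $p=2$ for Algorithm 1 with $\beta>0$, and $p=1$ both for Algorithm 1 with $\beta=0$ and for Algorithm 2.*

*Proof.* Call the three cases (A), (B) and (C), in the order stated. Put $\bar E_n=\max\{E_n,E_{n-1}\}$ in case (A), and $\bar E_n=E_n$ otherwise. Let $n_*$ be the first $n$ with $k_n>s-q_0$. For large $C_0$, Theorem 4.1 applies, so $n_*<2s$.

We work on the events of Lemmas 5.1 and 5.2. We prove by induction that, for $0\le n<n_*$,
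$$\{j:|x_j|\ge C_2\theta\bar E_n\}\subseteq S^{n+1}\cap[s]\subseteq\{j:|x_j|>c_2\theta\bar E_n\}. \tag{5.4}$$
The constants are fixed in the order $c_1,c_2,c_3,C_1,C_2,C_3,K,K',\Gamma$, and $C_0$ is chosen last.

*Step 1: consequences of (5.4) at the times $0\le t<n$, where $n\le n_*$.* The first inclusion gives $E_{t+1}\le C_3\theta\bar E_t$, with $C_3=4\sqrt L\,C_2$. Hence $\bar E_t$ is nonincreasing.

We have $|x_{k_t+1}|\le\bar E_t\le\|x\|$ and $s-k_t\ge q_0\gg\ln s$. So the level $c_2\theta\bar E_t$ lies between $|x_s|$ and $|x_1|$. The largest entry not exceeding this level is not selected, and its modulus is at least $c_3\theta\bar E_t$, where $c_3=c_2/L$. Also, every selected entry of $x$ exceeds $c_2\theta|x_{k_t+1}|$ in modulus. Therefore
$$c_3\theta\bar E_t\le E_{t+1}\le C_3\theta\bar E_t,\qquad k_{t+1}\le k_t+O(\ln s). \tag{5.5}$$
In particular, $k_{t+1}<s$. Moreover $k_{t+1}\ge1$, because index $1$ is selected in the first iteration.

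The index $k_{t+1}$ was selected at some time no later than $t+1$. By monotonicity, $|x_{k_{t+1}}|>c_2\theta\bar E_t$. With $K=\max\{1,LC_3/c_2\}$, it follows that
$$E_t\le K\sigma_{k_t},\qquad [k_t-K']\subseteq S^t\qquad(-1\le t\le n). \tag{5.6}$$
The second statement holds for a constant $K'$ because every $j\in M_t$ satisfies $|x_j|\le E_t\le2\sqrt L\,K|x_{k_t+1}|$.

From now on let $n<n_*$.

*Step 2: scores of the indices $j\le s$.* Let $t\in\{n-1,n\}$. If $j\le k_t$, then (3.1) and (5.6) give
$$|v_j^t|\le\delta E_t\le2\sqrt L\,K\delta|x_j|.$$
If $j>k_t$, then Lemma 5.1(i) gives
$$|v_j^t|\le K\delta|x_j|+2\sqrt{10/C_0}\,\theta E_t.$$
In case (B), $\psi_j\ne0$ only if $j\in S^{n-1}$, where the first bound applies. In case (C), $\omega_nE_{n-1}\le2E_n$. So in all cases
$$|u_j^{n+1}-w_jx_j|\le\eta\,(|x_j|+\theta\bar E_n), \tag{5.7}$$
where $\eta\to0$ as $C_0\to\infty$. We require $\eta\le\min\{w,c_1\}/2$.

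*Step 3: a lower bound for $\tau_n$.* Each entry of $(\alpha+\omega_n\beta)x_{M_n}-\omega_n\beta x_{M_{n-1}}$ is the corresponding entry of $x$ multiplied by one of $0$, $\alpha$, $\alpha+\omega_n\beta$, $-\omega_n\beta$. The norm of this vector is therefore at least $\alpha\mu_n$. In case (A), it is also at least $\min\{\alpha,\beta\}\max\{\mu_n,\mu_{n-1}\}$.

By Lemma 3.1, replacing $x_{M_t}$ by $e^t$ changes the vector by at most $C(\alpha+\beta)\delta\bar E_n$. The RIP and Lemma 5.1(ii) now give
$$\tau_n\ge c_1\theta\bar E_n, \tag{5.8}$$
where $c_1=\frac14\min\{\alpha,\beta\}$ in case (A), and $c_1=\alpha/4$ otherwise. Set $c_2=c_1/(4(P+Q+1))$. By (5.7), an entry with $|x_j|\le c_2\theta\bar E_n$ has score less than $\tau_n$. This proves the second inclusion in (5.4).

*Step 4: an upper bound for $\tau_n$.* Call an index *high* if its score exceeds $C_1\theta\bar E_n$. We show that fewer than $s$ indices are high.

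If $C_1\ge P+Q+1+c_1$, then (5.7) shows that a high index $j\le s$ satisfies $|x_j|\ge\theta\bar E_n\ge\theta|x_{k_n+1}|$. By (5.5), there are at most $k_{n-1}+O(\ln s)$ such indices.

In cases (A) and (C), put $q=\max\{|M_n|,|M_{n-1}|\}$. Then $q_0\le q\le s-k_{n-1}+K'$. For each $t\in\{n-1,n\}$, Lemma 5.1(iii) shows that fewer than $q/4$ null indices have $|v_l^t|>C\theta E_t$. For large $C_1$, fewer than $q/2$ null indices are therefore high. The total number of high indices is at most $s-q/2+O(\ln s)<s$.

In case (B), we check (5.2) at each time $t\in\{n-1,n\}$ with $t\ge1$. By (5.6),
$$|x_{k_{t-1}+1}|\ge E_{t-1}/(2\sqrt L\,K).$$
Hence (5.4) at time $t-1$ gives $[k_{t-1}+1]\subseteq S^t$ for large $s$. The remaining conditions follow from (5.5) and (5.6), with $\Gamma=2\sqrt L\,KC_3$.

By Lemma 5.2(i), no null index outside $S^{n-1}$ is high when $C_1$ is large. This settles the case $n\le1$. For $n\ge2$, the set $S^{n-1}$ contains at most $s-k_{n-1}+K'$ null indices. By Lemma 5.2(ii) at time $n-1$, at least $cq_0\theta$ of them have score at most
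$$CP\theta E_n+\gamma\theta^2E_{n-1}\le(CP+\gamma/c_3)\,\theta E_n.$$
These are not high if $C_1\ge CP+\gamma/c_3$. The total is then at most $s-cq_0\theta+O(\ln s)<s$.

In all cases, $\tau_n\le C_1\theta\bar E_n$. Set $C_2=2(C_1+c_1)/w$. By (5.7), an entry with $|x_j|\ge C_2\theta\bar E_n$ has score greater than $\tau_n$. This completes the induction.

*Step 5: counting.* Iterating (5.5) gives
$$(c_3\theta)^{\lceil n/p\rceil}\|x\|\le E_n\le(C_3\theta)^{\lceil n/p\rceil}\|x\|\qquad(0\le n\le n_*).$$
By (5.5) and (5.6), we have $k_{n_*}=s-q_0+O(\ln s)$ and $E_{n_*}\asymp\sigma_{k_{n_*}}$. Hence
$$\ln(\|x\|/E_{n_*})=\ln(x_1^*/x_s^*)+O(q_0),$$
and so $n_*=p\Lambda+O(s/\ln^2s)$.

Since $k_{n_*}<s$, we have $T(x)>n_*$. On the other hand, (5.6) gives $\mu_{n_*-1},\mu_{n_*}\le\sigma_k$ for some $k=s-O(q_0)$. By (4.2), a further $O(q_0)$ iterations recover $x$. □

**Remark 5.1.** Take $x_j^*=\rho^j$ and $m=\lceil C_0s\ln N\rceil$ within the regime (5.1). Then
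$$\Lambda\sim\frac{2s\ln(1/\rho)}{\ln s}.$$
The bounds in [1–3, 7] are of order $s$ for these instances, and they do not distinguish the orders or constants of the three methods. The factor $p=2$ does not depend on the size of the fixed parameter $\beta>0$.

## 6. Conclusions

A factor two in the signal-independent iteration bound for AOR-HBHTP is unavoidable. Under (3.2), for almost every matrix with $N\ge4s$, either momentum term raises the worst-case count from $s$ to about $2s$. For Gaussian matrices and geometric signals in the regime (5.1), only over-relaxation causes this loss. Damping by the residual ratio removes it in both settings.

These results concern speed in regimes where recovery is guaranteed. They do not contradict the higher success rates observed in [3] near the phase transition. Theorem 5.1 also does not cover those experiments, which use Gaussian nonzero entries and $m$ proportional to $N$. We have made no numerical tests, and whether Algorithm 2 keeps the empirical advantage of AOR-HBHTP in that regime remains open.
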